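# A generalization phase transition in the Random-Features Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random-Features Hopfield Model is trained on $P$ patterns of $N$ bits, obtained by projecting and binarizing Gaussian vectors of dimension $D$. We ask whether it can retrieve a typical pattern that it has never seen when $D$ and $P$ are proportional to $N$, a regime in which earlier work found no generalization. We prove that the answer is decided by a sharp transition in the self-coupling. For the normalized Hebb rule the critical value is $\theta_c=(\pi D/2N+D/P)^{1/2}$, to leading order when $D/N$ and $D/P$ are small. Above it, a cue with any error rate below one half converges to a fixed point with a fraction $O(\theta_c)$ of errors. The network then has exponentially many fixed points and shows no catastrophic forgetting. Below it, there is no fixed point or cycle within a fixed distance of the pattern. We find the threshold for every smooth spectral learning rule. We also show that generalization can be switched on by a weak external field, by noise in the training set, by dreaming, or by a small fraction of auxiliary neurons in a network with zero diagonal.

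---

The Hopfield model [1] retrieves the patterns that it was given, up to about $0.138N$ of them if they are independent [2]. Structured data raise a different question: can a network that has seen a few patterns also retrieve the other patterns of the same source?

Negri, Lauditi, Perugini, Lucibello and Malatesta [3] introduced a setting for this question, the Random-Features Hopfield Model (RFHM), whose patterns lie on a hidden manifold [4]. Their replica calculation found a *storage* phase at small load and a *learning* phase at large load, where the hidden features become attractors. Kalaj et al. [5] then found that unseen examples become attractors too, provided that each one mixes a bounded number of features. Pseudo-likelihood training enlarges this sparse phase [6]. For dense mixtures, which are the patterns of Ref. [3], the simulations and signal-to-noise analysis of Ref. [5] give generalization only up to $D=O(\sqrt N)$. Large families of attractors are also known for special combinatorial patterns [7], with hidden layers [8, 9], and with higher-order interactions [10].

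In this work we prove that dense patterns have a generalization phase with $D$ proportional to $N$, and we locate its boundary. The original RFHM lies outside this phase, which confirms the conclusion of Ref. [5]. However, a self-coupling that is vanishingly small compared with the typical local field brings the model into it. The results concern the actual dynamics at all times, and the proofs use no replicas.

The mechanism has precedents in low dimension. Bistable neurons are known to stabilize continuous attractors [11, 12], and depinning forces have been estimated for place-cell networks [13]. The Lyapunov inequalities that we use are classical [14]. What is new is the exact balance between drift and friction on a learned manifold of extensive dimension.

***Model definition.*** Let $F$ be a $D\times N$ matrix of independent uniform signs. Its rows are the features, and we call its columns $f_i$. Let $G$ be a $P\times D$ matrix with independent standard Gaussian rows $c_\nu$. The training patterns are the rows of $\Xi=\operatorname{sign}(GF/\sqrt D)$, and the Hebbian matrix is $J=\Xi^\top\Xi/N$. We fix $\alpha=P/N$ and $\alpha_D=D/N$, and we set

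$$
\kappa=\sqrt{2/\pi},\qquad K=\frac{\alpha_D}{\kappa^2\alpha}\,J,\qquad \epsilon^2=\frac DN+\frac DP .
$$

For small $\epsilon$, the matrix $K$ has $D$ eigenvalues close to $1$ and all the others close to $0$.

A *spectral rule* is a fixed $C^2$ function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. The couplings $B$ are $\varphi(K)$ with the diagonal set to zero. We write $b=\varphi'(1)$. Hebb's rule is $\varphi(y)=y$, with $b=1$, while the projector on the top $D$ eigenvectors has $b=0$. If $b=0$ we assume $\alpha\ge1$. With self-coupling $\theta\ge0$, the parallel dynamics is

$$
s_i^{t+1}=\operatorname{sign}\big((Bs^t)_i+\theta s_i^t\big),\tag{1}
$$

and a neuron keeps its state in case of a tie.

The *test pattern* is built from a fresh Gaussian vector $c$:

$$
u=c/|c|,\qquad z_i=f_i\cdot u,\qquad \xi_i=\operatorname{sign}z_i .
$$

The *cue* is $s_i^0=\chi_i\xi_i$, where the $\chi_i$ are independent signs with fixed mean $\rho\in(0,1]$. We write $d(s)$ for the fraction of neurons at which $s$ differs from $\xi$.

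All statements hold with probability tending to one as $N\to\infty$ at fixed $\alpha,\alpha_D$. The positive constants $C,\delta,\epsilon_0$ may depend on the quantities declared fixed, such as $\varphi$ and $\rho$, but never on $\alpha$ or $\alpha_D$.

***Energy balance.*** We first explain the threshold informally. Let $V(s)=s^\top Bs/2N$. The patterns of the manifold have almost the same value of $V$, because a random subspace of $\ell_1^N$ is almost Euclidean [15]. A small random slope remains. Rotating $u$ by a small angle $\eta$ in the steepest direction raises $V$ by $\kappa^2\theta_c\eta$, where

$$
\boxed{\;\theta_c^2=\Big(\frac\pi2-1\Big)\frac DN+b^2\Big(\frac DN+\frac DP\Big).\;}\tag{2}
$$

The same rotation flips a fraction $\eta/\pi$ of the neurons. Each flip allowed by (1) must raise $V$ by about $2\theta/N$ or more, so the rotation requires a gain of $\kappa^2\theta\eta$. The self-coupling therefore acts as dry friction, and the state should be pinned exactly when $\theta>\theta_c$. The proofs make this comparison uniform over all trajectories.

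***Retrieval of an unseen pattern.*** Under our assumptions $\theta_c$ is of order $\epsilon$.

**Theorem 1.** *Fix $x\ge0$, and let $\theta=x\theta_c$ and $\epsilon\le\epsilon_0$.*

*(a) If $x>1$, the dynamics started from the cue converges to a fixed point, and $d(s^t)\le C\epsilon$ for all $t\ge1$. After the first step, the neurons may be updated in any order, singly or in groups, as long as each is updated infinitely often.*

*(b) If $x<1$, no trajectory of (1) stays in the ball $\{d\le\delta\}$ for more than $C/\epsilon$ consecutive steps. In particular, this ball contains no fixed point and no cycle.*

*Both statements remain true if we add to $B$ any symmetric matrix of operator norm at most $L\epsilon^2$, with $L$ fixed.*

The error in (a) vanishes with $\epsilon$, while the radius $\delta$ in (b) does not. The Hebbian diagonal is $K_{ii}=O(\epsilon^2)$, so the model of Ref. [3] falls under (b) whether or not its diagonal is kept. By (2), no smooth spectral rule removes the drift: $\theta_c$ is always at least $\sqrt{(\pi/2-1)\alpha_D}$.

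**Corollary 2.** *In case (a), the conclusion also holds when $\xi$ is any given training pattern, however large $\alpha$ is. Moreover, the network has at least $(C\epsilon)^{-D}$ fixed points.*

***Networks without self-couplings.*** Friction can also be supplied when the diagonal is zero. One way is to apply the cue as a weak persistent field, as was done for stored patterns in Refs. [2, 16]. This gives the Hamiltonian

$$
\mathcal H(s)=-\tfrac12s^\top Bs-\lambda\, s^0\cdot s .
$$

Another way uses no field. We give each neuron, independently with probability $\omega$, one auxiliary *partner* that is coupled to that neuron alone. The result is an ordinary symmetric Hopfield network.

**Theorem 3.** *Fix $x\ge0$ and $\omega\in(0,1]$, and let $\epsilon\le\epsilon_0$. All self-couplings are zero.*

*(a) Let $\lambda=x\theta_c/\rho$. If $x<1$, then $\mathcal H$ has no local minimum with $d\le\delta$. If $x>1$, then*

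$$
\mathcal H(s)-\mathcal H(\xi)\ge N\big[2(x-1)\theta_c\,d(s)-C\epsilon^2\big]\qquad\text{whenever }d(s)\le\epsilon^{3/4}.\tag{3}
$$

*In that case, Glauber dynamics at inverse temperature $\beta\ge C\epsilon^{-1}\log(1/\epsilon)$, started after one parallel update of the cue, keeps $d\le C\epsilon$ for $e^{\epsilon N}$ steps.*

*(b) Let the partner couplings equal $x\theta_c/\omega$ with $x>1$, and let the partners start in arbitrary states. Then the parallel dynamics started from the cue satisfies $d(s^t)\le C\epsilon\sqrt{\log(1/\epsilon)}$ for all $t\ge1$.*

The partners can be taken from among the original neurons, at the price of an additional error $\omega$. Hence a Hopfield network with zero diagonal, no field and no extra neurons can generalize with arbitrarily small error while $D$ is proportional to $N$.

***Generalization transition.*** The self-coupling need not be added by hand. Two familiar training procedures produce it, if the diagonal of the learned matrix is kept. These are training with noise [17] and dreaming [18, 19].

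**Corollary 4.** *Let $\alpha\ge\alpha_D^{-2}$, let $\alpha_D$ be small, and fix $x>0$. Run the parallel dynamics with one of the following matrices, diagonal included.*

*(i) The Hebbian matrix of training patterns whose bits have been multiplied by independent signs of mean*

$$
r=x^{-1/2}(\pi\alpha_D/2)^{1/4}.
$$

*(ii) The dreaming matrix $(1+\tau)J(\mathrm{Id}+\tau J)^{-1}$ with dreaming time*

$$
\tau=x\,\frac{\pi}{\alpha}\sqrt{\frac{\alpha_D}{2(\pi-2)}} .
$$

*Then conclusion (a) of Theorem 1 holds if $x>1$, and conclusion (b) holds if $x<1$.*

Thus the unmodified Hebb rule generalizes from sufficiently noisy examples and stops doing so when the examples become cleaner.

In the phase described here, $O(D/\epsilon^2)$ examples turn almost the whole hidden manifold into memories. The mechanism differs from that of Ref. [5]. It does not rely on mixtures of learned features being isolated attractors, but on the manifold acting as a continuous attractor whose drift is stopped by friction.

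Three questions remain open. Our threshold is sharp as $\epsilon\to0$, and we do not resolve the critical window at fixed $\epsilon$. Below the threshold, we do not determine where the trajectory ends. Finally, Corollary 4 is proved only for large $\alpha$.

## Appendix A: Gaussian equivalence

We write $\langle\cdot\rangle$ for the average over neurons and usually drop the index $i$. For $y\in\mathbb R^N$ we put $\|y\|=\langle y^2\rangle^{1/2}$, and $O_2(\eta)$ denotes a vector with $\|\cdot\|\le C\eta$. The symbol $|\cdot|$ is the Euclidean norm. For matrices, $O(\cdot)$ refers to the operator norm. We set $\ell=\log(1/\epsilon)$, and $Z$ is a standard Gaussian, whose density is at most $\kappa/2$.

Terms $o(1)$ vanish as $N\to\infty$, so they can be absorbed in any power of $\epsilon$. We use standard sub-Gaussian matrix bounds [20], and the symmetrization, contraction and bounded-differences inequalities [21].

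### 1. The couplings

**Lemma 1.** *There is a smooth odd function $\zeta$ of compact support, depending only on $\epsilon$, with $\mathbb E\zeta'(Z)=0$ and the following property. Put*

$$
S=\frac{G^\top G}P,\qquad h(f)=\frac{\sqrt D}{\kappa P}\sum_\nu c_\nu\,\zeta\Big(\frac{c_\nu\cdot f}{\sqrt D}\Big),
$$

*and let $H$ have columns $h_i=h(f_i)$. Then*

$$
B=\frac1N\big[F^\top(\mathrm{Id}+M)F+F^\top H+H^\top F\big]+R,\tag{A1}
$$

*where*

$$
M=S-\mathrm{Id}+(b-1)\Gamma,\qquad \Gamma=S+\frac{FF^\top+FH^\top+HF^\top}N-2\,\mathrm{Id}.
$$

*Here $M$ and $H/\sqrt N$ are $O(\epsilon)$, $R=O(\epsilon^2)$, and $B\succeq-C\epsilon^2$.*

*Proof.* We use two known results.

* *Ref. [22], Lemma 4.5.* Take a fixed number of jointly Gaussian standard variables with small correlations, at most $\eta$. Apply an $L^2$ function to each, and suppose that $j$ of these functions have Hermite rank at least $k$. Then the expected product is $O(\eta^{jk/2})$.
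* *Ref. [23], Corollary 2.* Let $X\in\mathbb R^N$ be centered and isotropic, with $\mathbb E(X\cdot w)^6\le\Lambda$ for all unit $w$. With probability at least $1-1/N$, the sample covariance of $n\ge2N$ copies is within $C(\max_j|X_j|^2/n+\Lambda^{1/3}\sqrt{N/n})$ of the identity.

Let $\psi$ be odd, of at most linear growth, with $\mathbb E[Z\psi(Z)]=0$. Its Hermite rank is then at least $3$. Given $F$, the rows $y$ of $\psi(GF/\sqrt D)$ are independent. Their entries are functions of standard Gaussians with correlations at most $\eta=C\sqrt{\log N/D}$. The first result gives three facts.

* The covariance of $y$ is $\|\psi\|_2^2\,\mathrm{Id}+O(N\eta^3)$, and $N\eta^3\to0$.
* For unit $w$, $\mathbb E(y\cdot w)^6\le C\|\psi\|_6^6$. Indeed, in the expansion, the terms with $j\ge1$ unrepeated indices sum to $O((\sqrt N\eta^{3/2})^j)=o(1)$. Hölder's inequality bounds the other terms.
* All of $O(N)$ rows satisfy $|y|^2\le2N\|\psi\|_2^2$. Indeed, $\psi^2-\mathbb E\psi^2$ has rank at least $2$, so the fourth central moment of $|y|^2/N$ is $O(\eta^4)$.

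By the second result, a matrix $Y$ with $n\ge2N$ such rows, $n=O(N)$, satisfies

$$
Y^\top Y/n=\|\psi\|_2^2\,\mathrm{Id}+O\big(\|\psi\|_6^2\sqrt{N/n}\big).\tag{A2}
$$

Adding rows if necessary, we obtain $\psi(GF/\sqrt D)=O(\|\psi\|_6(\sqrt N+\sqrt P))$.

Now take $\zeta_0(y)=\operatorname{sign}y-\kappa y$, $Y=\zeta_0(GF/\sqrt D)$ and $H_0=\sqrt D\,G^\top Y/(\kappa P)$. Since $\Xi=\kappa GF/\sqrt D+Y$,

$$
K=\frac1N\big[F^\top SF+F^\top H_0+H_0^\top F\big]+\frac{\alpha_D}{\kappa^2}\frac{Y^\top Y}{P}.\tag{A3}
$$

The last term is $O(\epsilon^2)$, and $H_0/\sqrt N=O(\epsilon)$. Choose $\zeta$ as in the statement with $\|\zeta-\zeta_0\|_6\le\epsilon$. The same bound applied to $\psi=\zeta-\zeta_0$ gives $(H-H_0)/\sqrt N=O(\epsilon^2)$.

Both $S$ and $FF^\top/N$ equal $\mathrm{Id}+O(\epsilon)$. With $\tilde F=S^{1/2}F+S^{-1/2}H$ we therefore have

$$
K=\tilde F^\top\tilde F/N+O(\epsilon^2),\qquad \tilde F\tilde F^\top/N=\mathrm{Id}+\Gamma+O(\epsilon^2).
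$$

So the spectrum of $K$ lies in $[0,C\epsilon^2]\cup[1-C\epsilon,1+C\epsilon]$, and $K^2-K=F^\top\Gamma F/N+O(\epsilon^2)$. Taylor expansion on the two intervals gives

$$
\varphi(K)=K+(b-1)(K^2-K)+O(\epsilon^2)\succeq-C\epsilon^2.\tag{A4}
$$

Finally, $|\varphi(y)|\le Cy$ on the spectrum and $K_{ii}=\alpha_D/\kappa^2$. Removing the diagonal thus changes $\varphi(K)$ by $O(\epsilon^2)$. ∎

Only the norm of $R$ is used below, so the perturbation allowed in Theorem 1 can be included in it.

### 2. The law of one neuron

From now on we condition on $G$ and $u$. The neurons are then independent and identically distributed, and $\mathbb E$ averages over one of them. Call a unit vector $w$ *spread* if

$$
\max_k|w_k|\le N^{-1/4},\qquad \max_\nu|c_\nu\cdot w|\le N^{-1/4}\sqrt D .
$$

The next lemma is a Gaussian equivalence in the spirit of Refs. [4, 24]. Only one direction has to be spread. This matters because a trajectory may acquire a large overlap with a single feature or example.

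**Lemma 2.** *Uniformly over $|v|,|m|\le4$, the variable $T=f\cdot v+h\cdot m$ has the following properties.*

*(i) It is symmetric, and each of its moments is bounded uniformly in $N$. Moreover, $\mathbb E(h\cdot m)^2\le C\epsilon^2$ and $\mathbb E[(f\cdot v)(h\cdot m)]=o(1)$.*

*(ii) If $w$ is spread and $v\perp w$, the law of $(f\cdot w,T)$ is within $o(1)$, in Prokhorov distance, of the law of $(Z,T)$ with $Z$ independent of $T$.*

*Proof.* In this proof the $O(\cdot)$ constants may depend on $\alpha,\alpha_D$. The function $T$ is odd in $f$ and extends smoothly to $[-1,1]^D$. With $\zeta'_\nu=\zeta'(c_\nu\cdot f/\sqrt D)$,

$$
\nabla T=v+\frac1{\kappa P}\sum_\nu(c_\nu\cdot m)\,\zeta'_\nu\,c_\nu .
$$

We have $S=O(1)$ and $\max_kP^{-1}\sum_\nu c_{\nu k}^6=O(1)$. By Cauchy–Schwarz, uniformly on $[-1,1]^D$,

$$
|\nabla T|=O(1),\qquad \partial_k^2T=O(D^{-1/2}),\qquad \partial_k^3T=O(D^{-1}).
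$$

The squared single-flip increments of $T$ therefore sum to $O(1)$. By the logarithmic Sobolev inequality on the cube [21], $T$ is sub-Gaussian.

Let $m$ be the top unit eigenvector of $\mathbb Ehh^\top$. It depends only on $G$, so $\mathbb E(h\cdot m)^2=\langle(h\cdot m)^2\rangle+o(1)$. By Lemma 1 this is at most $C\epsilon^2$.

The vectors $c_\nu/\sqrt D$ are nearly orthonormal and have uniformly small entries. The central limit theorem in one and two dimensions gives $\mathbb E\zeta'_\nu=o(1)$ and $\mathbb E\zeta'_\nu\zeta'_{\nu'}=o(1)$, uniformly over $\nu\ne\nu'$. For smooth $\Phi$, the trapezoidal rule gives

$$
\mathbb E[f_k\Phi]=\mathbb E[\partial_k\Phi]+O\big(\mathbb E\sup|\partial_k^3\Phi|\big),\tag{A5}
$$

where the supremum is over $f_k\in[-1,1]$.

Take $\Phi=h\cdot m$, multiply (A5) by $v_k$, and sum over $k$. This gives

$$
\mathbb E[(f\cdot v)(h\cdot m)]=\sum_\nu a_\nu\,\mathbb E\zeta'_\nu+o(1),\qquad a_\nu=\frac{(c_\nu\cdot v)(c_\nu\cdot m)}{\kappa P}.
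$$

Since $\sum|a_\nu|=O(1)$, part (i) follows.

For (ii), take $\Phi=e^{\mathrm iU}$ with $U=y\,f\cdot w+y'T$ and $y,y'$ bounded. Then $\sup|\partial_k^3\Phi|=O(|\partial_kU(f)|^2+1/D)$. The errors in (A5), weighted by $w_k$, sum to $O(\max_k|w_k|)=o(1)$.

Next, $w\cdot\nabla T=\sum_\nu a_\nu\zeta'_\nu$, with $w$ in place of $v$ in $a_\nu$. Because $w$ is spread, $\max|a_\nu|=o(1)$. Hence $\mathbb E(w\cdot\nabla T)^2=o(1)$, and (A5) yields

$$
\partial_y\mathbb E\Phi=-y\,\mathbb E\Phi+o(1).
$$

Thus $\mathbb E\Phi=e^{-y^2/2}\,\mathbb Ee^{\mathrm iy'T}+o(1)$. Tightness completes the proof. ∎

In the expectations below we may consequently replace $f\cdot w$ by an independent Gaussian, with a uniform error $o(1)$. The integrands have polynomial growth and are almost surely continuous under every limit law.

### 3. Averages over neurons

We use the maximal inequality for Vapnik–Chervonenkis classes [25, Theorem 3.1]. For a class of events of VC dimension at most $CD$, each of probability at most $p$,

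$$
\mathbb E\sup_A\big|\langle1_A\rangle-\mathbb P(A)\big|\le C\epsilon\sqrt{p\log(e/p)}+C\epsilon^2\log(e/p).\tag{A6}
$$

**Lemma 3.**

*(i) If $y\in[-2,2]^N$ has at most $pN$ nonzero entries and $\epsilon^2\le p\le1$, then $|\langle fy\rangle|\le Cp\sqrt{\log(e/p)}$. Moreover, for all $|w|\le2$,*

$$
\big\langle|f\cdot w|\,1\{|f\cdot w|>\ell\}\big\rangle\le C\epsilon^2\ell .
$$

*(ii) Let $X_i\in\mathbb R^D$ be i.i.d., with the fourth moments of their unit marginals bounded uniformly in $N$. Then $|\langle X\rangle-\mathbb EX|^2=N^{-1}\operatorname{tr}\operatorname{Cov}X+o(1)$.*

*(iii) Consider events that are Boolean combinations of a bounded number of half-spaces in $f$, $h$ and a bounded number of further variables. Uniformly over such events $A$ with $\mathbb P(A)\le p$, and over $|w|\le2$,*

$$
\big|\langle(f\cdot w)1_A\rangle-\mathbb E[(f\cdot w)1_A]\big|\le C\epsilon p^{1/4}+C\epsilon^2\ell^2 .
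$$

*Proof.* (i) By a union bound, every submatrix of $F$ with at most $pN$ columns has norm at most $C(\sqrt D+\sqrt{pN\log(e/p)})$. This gives the first claim. If $\{i:|f_i\cdot w|>\ell\}$ had density $p\ge\epsilon^2$, the first claim would give $p\ell\le Cp\sqrt\ell$, which is false for small $\epsilon$. We may therefore apply the first claim to this set with $p=\epsilon^2$.

(ii) Expand the square. The diagonal sum has variance $O(D^2/N^3)$. The off-diagonal sum has mean zero and variance $O(D/N^2)$.

(iii) Clip $f\cdot w$ at $\pm\ell$, which costs $C\epsilon^2\ell$ by (i). The clipped function is

$$
\int_0^\ell\big(1_{A\cap\{f\cdot w>y\}}-1_{A\cap\{f\cdot w<-y\}}\big)\,dy .
$$

Apply (A6) at each $y$, with probability bound $\max(\epsilon^2,\min(p,e^{-y^2/8}))$, and integrate. This proves the bound in expectation. The bounded-differences inequality gives it with high probability. ∎

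### 4. The local fields

Define the feature magnetization and the latent field of a configuration by

$$
\mu(s)=\langle fs\rangle,\qquad \hat\mu(s)=(\mathrm{Id}+M)\mu(s)+\langle hs\rangle .
$$

By (A1),

$$
(Bs)_i=f_i\cdot\hat\mu(s)+h_i\cdot\mu(s)+(Rs)_i .\tag{A7}
$$

Put $e_i=\kappa\,h_i\cdot u$.

**Lemma 4.** *There is a vector $g\perp u$ with $|g|=\kappa\theta_c+o(1)$ such that every unit vector in the plane of $u$ and $g$ is spread, and*

$$
\mu(\xi)=\kappa u+O(\epsilon),\qquad \hat\mu(\xi)=\kappa u+g+O(\epsilon^2),\qquad B\xi=\kappa z+f\cdot g+e+O_2(\epsilon^2).
$$

*For the cue, $Bs^0=\rho\kappa z+f\cdot g^0+\rho e+O_2(\epsilon^2)$ with $|g^0|\le C\epsilon$.*

*Proof.* The vector $u$ is uniform on the sphere and independent of $G$, so it is spread. Lemma 2 gives $\mathbb Ef\xi=\kappa u+o(1)$. It also shows that $h\xi$, $hz$ and $f(h\cdot u)$ have means $o(1)$ and covariances of trace at most $CD\epsilon^2$.

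By Lemma 3(ii), the averages of these three vectors are $O(\epsilon^2)$. Likewise $\mu(\xi)=\kappa u+O(\epsilon)$ and $\mu(s^0)=\rho\kappa u+O(\epsilon)$. The claim about the cue now follows from (A7). Substituting the definition of $M$, we find

$$
\hat\mu(\xi)=\kappa u+g_1+g_2+O(\epsilon^2),
$$

where

$$
g_1=\langle f\psi\rangle-\mathbb Ef\psi,\qquad \psi=\xi+(b-1)\kappa z,\qquad g_2=\kappa b\,(S-\mathrm{Id})u .
$$

We have $\mathbb E\psi^2=1-\kappa^2+b^2\kappa^2+o(1)$. Apply Lemma 3(ii) to the vectors $f_i\psi_i$, and to the $P$ vectors $c_\nu(c_\nu\cdot u)$. This gives

$$
|g_1|^2=(1-\kappa^2+b^2\kappa^2)\frac DN+o(1),\qquad |g_2|^2=\kappa^2b^2\frac DP+o(1).
$$

By Chebyshev's inequality, $g_1\cdot g_2$, $g_1\cdot u$ and $g_2\cdot u$ are $o(1)$. Let $g$ be the projection of $g_1+g_2$ on $u^\perp$. Then $|g|^2=\kappa^2\theta_c^2+o(1)$, by (2).

It remains to check that $g/|g|$ is spread. The entries of $g_1$ are $O(\sqrt{\log N/N})$ by sub-Gaussian concentration. Since $g_1$ is independent of $G$, we have $c_\nu\cdot g_1=O(\sqrt{\log N})$ for all $\nu$. The same two bounds hold for $u$ and $g_2$. Indeed, $|y\cdot u|\le C|y|\sqrt{\log N/D}$ holds simultaneously for any $O(N)$ vectors $y$ that are independent of $u$. ∎

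## Appendix B: Retrieval of one unseen pattern

A *price* is a family of i.i.d. variables $\vartheta_i$, independent of $F,G,u$, with $|\vartheta_i|\le C\epsilon$. Constants are allowed. We put $\varrho=\epsilon^{3/4}\ell$.

### 1. The gain from independent flips

**Lemma 5.** *Fix $a>0$, $|\gamma|\le1$ and a price. Let*

$$
\Psi_y=\big(-a|z|-\xi(f\cdot y+\gamma e)-\vartheta\big)_+,\qquad T_y=f\cdot y_\perp+\gamma e,
$$

*where $y_\perp$ is the projection of $y$ on $u^\perp$. Uniformly over $|y|\le2\varrho$,*

$$
\langle\Psi_y\rangle\le\frac{\kappa}{4a}\Big(|y_\perp|^2-2\,\mathbb E\vartheta\;\mathbb E|T_y|\Big)+C\epsilon^2 .
$$

*Proof.* With $a'=a+y\cdot u$ we have $\Psi_y=(-a'|z|-\xi T_y-\vartheta)_+$. Replace $z$ by an independent Gaussian, bound its density by $\kappa/2$, and integrate. Up to $o(1)$,

$$
\mathbb E\Psi_y\le\frac\kappa{4a'}\sum_\pm\mathbb E(\pm T_y-\vartheta)_+^2\le\frac\kappa{4a'}\,\mathbb E\big[T_y^2-2\vartheta|T_y|+2\vartheta^2\big].
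$$

By Lemma 2(i), $\mathbb ET_y^2=|y_\perp|^2+O(\epsilon^2)$. Replacing $a'$ by $a$ costs $O(\varrho^3)=O(\epsilon^2)$. This proves the bound for $\mathbb E\Psi_y$.

To pass to the average, clip $f\cdot y$ at $\pm2\varrho\ell$ and call the result $\tilde\Psi_y$. By Lemma 3(i) and Hoeffding's inequality, clipping changes both the average and the expectation by $O(\epsilon^2)$.

The difference $\tilde\Psi_y-\Psi_0$ is a bounded $1$-Lipschitz function of $f\cdot y$ that vanishes at $0$. It also vanishes outside the event

$$
A=\{a|z|\le|e|+|\vartheta|+2\varrho\ell\}.
$$

This event does not depend on $y$, and $\mathbb P(A)\le C\varrho\ell$ by Lemma 2. Symmetrization and contraction give

$$
\mathbb E\sup_y\big|\langle\tilde\Psi_y-\Psi_0\rangle-\mathbb E(\tilde\Psi_y-\Psi_0)\big|\le C\varrho\sqrt{\alpha_D\,\mathbb P(A)}\le C\epsilon^{17/8}\ell^2 .
$$

The supremum concentrates by bounded differences, and $\langle\Psi_0\rangle=\mathbb E\Psi_0+o(1)$. ∎

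### 2. The slope of the energy

**Lemma 6.** *Let $\vartheta$ be a price with mean $\theta_c$. Every $s$ with $d(s)\le\epsilon^{3/4}$ satisfies*

$$
V(s)-V(\xi)\le2\big\langle\vartheta\,1\{s\ne\xi\}\big\rangle+C\epsilon^2 .
$$

*Proof.* Let $\Delta=s-\xi$ and $v=\langle f\Delta\rangle$. Then $\|\Delta\|\le2\epsilon^{3/8}$, and $|v|\le\varrho$ by Lemma 3(i). From (A1),

$$
\Delta^\top B\Delta/N=|v|^2+O(\epsilon\varrho^2+\epsilon^{11/8}\varrho+\epsilon^2)=|v|^2+O(\epsilon^2).
$$

Write $|v|^2/2=\langle\Delta\,f\cdot v\rangle-|v|^2/2$. By Lemma 4,

$$
V(s)-V(\xi)=\big\langle\Delta\,(\kappa z+f\cdot(g+v)+e)\big\rangle-\tfrac12|v|^2+O(\epsilon^2).
$$

Now $\Delta_i=-2\xi_i1\{s_i\ne\xi_i\}$. Subtract the price and maximize over each neuron separately. Lemma 5 with $a=\kappa$ and $\gamma=1$ gives

$$
\begin{aligned}
V(s)-V(\xi)-2\langle\vartheta1\{s\ne\xi\}\rangle&\le2\langle\Psi_{g+v}\rangle-\tfrac12|v|^2+C\epsilon^2\\
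&\le g\cdot v-\theta_c\,\mathbb E|T_{g+v}|+C\epsilon^2 .
\end{aligned}\tag{B1}
$$

Let $w=g/|g|$, which is spread. By Lemma 2(ii), $T_{g+v}$ is asymptotically $(|g|+w\cdot v)Z$ plus an independent centered variable. Jensen's inequality gives

$$
\mathbb E|T_{g+v}|\ge\kappa|w\cdot v|-C\epsilon .
$$

Since $g\cdot v\le\kappa\theta_c|w\cdot v|+o(1)$, the right side of (B1) is at most $C\epsilon^2$. ∎

### 3. The first step

Let $s^1$ be obtained from the fields $Bs^0$ plus any terms bounded by $C_1\epsilon$, with $C_1$ fixed. We claim that

$$
d(s^1)\le C\epsilon,\qquad \langle(s^1-\xi)B\xi\rangle\ge-C\epsilon^2,\qquad V(s^1)\ge V(\xi)-C\epsilon^2 .\tag{B2}
$$

Take $\Psi_{g^0}$ with $a=\rho\kappa/2$, $\gamma=\rho$ and $\vartheta=-C_1\epsilon$. By Lemma 4, each neuron with $s_i^1\ne\xi_i$ satisfies $a|z_i|\le\Psi_{g^0,i}+|y_i|$, where $y=O_2(\epsilon^2)$. Lemma 5 then gives

$$
\big\langle|z|\,1\{s^1\ne\xi\}\big\rangle\le C\epsilon^2 .\tag{B3}
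$$

Only a fraction $O(\epsilon)$ of the neurons have $|z_i|\le\epsilon$, so $d(s^1)\le C\epsilon$.

Next, $\xi(f\cdot g+e)\le|z|+\Psi_{-g}$, where now $a=1$, $\gamma=-1$ and $\vartheta=0$. Here $\langle\Psi_{-g}\rangle\le C\epsilon^2$. Together with (B3) and Lemma 4, this proves the second claim. The third follows from $B\succeq-C\epsilon^2$.

### 4. Proof of Theorem 1(a)

Suppose that a set $I$ of neurons flips from a state $s$, producing $s'=s+\Delta$. Each $i\in I$ has $-s_i(Bs)_i\ge\theta$. Hence

$$
V(s')-V(s)=\langle\Delta\,Bs\rangle+\frac{\Delta^\top B\Delta}{2N}\ge2(\theta-C\epsilon^2)\frac{|I|}N .\tag{B4}
$$

The same inequality holds for every subset of $I$. Refine the trajectory after time $1$ by carrying out the flips of each step one at a time. By (B2) and (B4), every state $s$ of the refined path satisfies

$$
V(s)-V(\xi)\ge2(\theta-C\epsilon^2)\,d(s)-C\epsilon^2 .
$$

As long as $d(s)\le\epsilon^{3/4}$, Lemma 6 with $\vartheta=\theta_c$ bounds the left side by $2\theta_cd(s)+C\epsilon^2$. Since $\theta-\theta_c\ge\epsilon/C$, we obtain $d(s)\le C\epsilon$.

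Along the refined path $d$ changes by $1/N$ at a time, so it can never cross the gap between $C\epsilon$ and $\epsilon^{3/4}$. By (B4) the total number of flips is finite, and the dynamics reaches a fixed point. ∎

## Appendix C: Escape below the threshold

### 1. Proof of Theorem 1(b)

We exhibit a bounded quantity that increases at every step. The constants $C$ in this proof do not depend on $\delta$, and we take $\epsilon\le\sqrt\delta$.

If $d(s)\le\delta$, then $\|s-\xi\|\le2\sqrt\delta$. Lemmas 1 and 4 show that $\mu(s)$ and $\hat\mu(s)$ are within $C\sqrt\delta$ of $\kappa u$, and that

$$
\hat\mu(s)=\kappa u+g+\langle f(s-\xi)\rangle+O(\epsilon\sqrt\delta).\tag{C1}
$$

With $w=g/|g|$, define

$$
q(s)=\frac{w\cdot\hat\mu(s)}{u\cdot\hat\mu(s)},\qquad |q(s)|\le C\sqrt\delta .
$$

Suppose that both $s$ and its update $s^+$ lie in the ball. Put $q=q(s)$, $w'=w-qu$ and $X=f\cdot w'$. The vector $w'$ is orthogonal to $\hat\mu(s)$, and its direction is spread. We have

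$$
q(s^+)-q=\frac{w'\cdot\hat\mu(s^+)}{u\cdot\hat\mu(s^+)},\tag{C2}
$$

and by (C1),

$$
w'\cdot\hat\mu(s^+)=\kappa\theta_c-\kappa q+\langle X(s^+-\xi)\rangle+O(\epsilon\sqrt\delta).\tag{C3}
$$

Let $U=f\cdot\hat\mu(s)+h\cdot\mu(s)$, so that $s^+=\operatorname{sign}(U+\theta s+Rs)$. Define the least favourable response

$$
\sigma=\operatorname{sign}(U-\theta'\operatorname{sign}X),\qquad \theta'=\theta+2\epsilon^{5/4}.
$$

Then $X_is_i^+\ge X_i\sigma_i$ whenever $|(Rs)_i|\le\epsilon^{5/4}$. The other neurons form a fraction at most $C\epsilon^{3/2}$. By Lemma 3(i),

$$
\langle X(s^+-\xi)\rangle\ge\langle X(\sigma-\xi)\rangle-C\epsilon^{3/2}\ell .
$$

We now evaluate the right side by applying Lemma 2(ii) twice.

First apply it in the direction $u$. Asymptotically $U=(u\cdot\hat\mu(s))Z+T$, with $T$ independent of $Z$ and $\mathbb ET^2\le C\delta$. Therefore

$$
\mathbb P(\sigma\ne\xi)\le C\sqrt\delta,\qquad \mathbb P(|U|\le\theta')\le(1+C\sqrt\delta)\,\theta' .
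$$

The first bound lets us use Lemma 3(iii). It replaces $\langle X(\sigma-\xi)\rangle$ by its expectation, with an error at most $C\epsilon\delta^{1/8}+C\epsilon^2\ell^2$, uniformly in $s$.

Then apply it in the direction $w'$. Asymptotically $X$ is Gaussian and independent of the symmetric variable $U$. Hence

$$
\mathbb E[X\sigma]=-\kappa|w'|\,\mathbb P(|U|\le\theta')+o(1)\ge-\kappa\theta-C\epsilon\sqrt\delta-C\epsilon^{5/4}.
$$

Finally, $\mathbb E[X\xi]=-\kappa q+o(1)$. The terms in $q$ cancel in (C3), which leaves

$$
w'\cdot\hat\mu(s^+)\ge\kappa(\theta_c-\theta)-C\epsilon\delta^{1/8}-C\epsilon^{5/4}.\tag{C4}
$$

For $x<1$, choose first $\delta$ and then $\epsilon_0$ so that the right side is at least $\epsilon/C$. By (C2), $q$ increases by at least $\epsilon/C$ at every step inside the ball. Since $|q|\le1$ there, at most $C/\epsilon$ consecutive steps are possible. ∎

### 2. Adding an external field

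Add a field $\lambda s^0$ with $0\le\lambda\le C\epsilon$. We may represent the cue as $s^0=\iota\xi+(1-\iota)\upsilon$, where $\iota$ is Bernoulli with mean $\rho$ and $\upsilon$ is an independent uniform sign.

In the definition of $\sigma$, replace $U$ by $U+\lambda(1-\iota)\upsilon$ and $\theta'$ by $\theta'+\lambda\iota$. Given $\iota$, the new $U$ is still symmetric and asymptotically independent of $X$, and it obeys the same density bound. Averaging over $\iota$, we obtain (C4) with $\theta+\rho\lambda$ in place of $\theta$.

## Appendix D: Remaining proofs

### 1. Training patterns and the number of fixed points (Corollary 2)

Removing one training pattern changes $K$ by $O(D/P)=O(\epsilon^2)$. By (A4), it also changes $B$ by $O(\epsilon^2)$. That pattern is a test pattern for the remaining ones, so Theorem 1 applies to it.

For typical $F$ and $G$, at least half of the directions $u$ are spread and have a fixed point within distance $C\epsilon$ of their pattern. Suppose that two such directions, at angle $\eta$, share a fixed point. Their patterns then differ on a fraction at most $2C\epsilon$ of the neurons. By (A6) with $p=1$ and bounded differences, the probability that they differ at a fresh neuron is $O(\epsilon)$.

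On the other hand, Lemma 2(ii) and the Paley–Zygmund inequality show that this probability is at least $\eta/C-o(1)$. So $\eta\le C\epsilon$. Each fixed point therefore serves a set of directions of measure at most $(C\epsilon)^{D-1}$, and the count follows. ∎

### 2. The external field (Theorem 3a)

A local minimum of $\mathcal H$ is a fixed point of the dynamics with $\theta=0$ and field $\lambda s^0$. The case $x<1$ thus follows from Appendix C.2.

For $x>1$, use

$$
\frac{\mathcal H(s)-\mathcal H(\xi)}N=V(\xi)-V(s)+2\lambda\big\langle\chi\,1\{s\ne\xi\}\big\rangle .
$$

Lemma 6 with the price $\vartheta=\lambda\chi-(x-1)\theta_c$ gives (3).

By (B2), $\mathcal H(s^1)\le\mathcal H(\xi)+C\epsilon^2N$. Choose a large constant $C_2$, and consider the shell of states at Hamming distance $\lceil C_2\epsilon N\rceil$ from $\xi$. The state $s^1$ lies inside this shell, and by (3) every state on the shell has energy at least $\mathcal H(s^1)+\epsilon^2N$.

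By reversibility, a given state of the shell is occupied at a given time with probability at most $e^{-\beta\epsilon^2N}$. The shell has at most $e^{C\epsilon\ell N}$ states. A union bound over states and times completes the proof. ∎

### 3. Partners (Theorem 3b)

A partner copies the previous state of its neuron. The original neurons therefore follow

$$
s_i^{t+1}=\operatorname{sign}\big((Bs^t)_i+\theta_is_i^{t-1}\big),
$$

where $\theta_i\in\{0,x\theta_c/\omega\}$ has mean $x\theta_c$ and $s^{-1}$ is arbitrary. The bounds (B2) hold for $s^1$. By (A7) and Lemma 3(i),

$$
Bs^1=\kappa z+f\cdot y+e+O_2(\epsilon^2\sqrt\ell),\qquad |y|\le C\epsilon\sqrt\ell .
$$

The argument of Appendix B.3 then gives $\langle|z|1\{s^2\ne\xi\}\rangle\le C\epsilon^2\ell$, and hence $d(s^2)\le C\epsilon\sqrt\ell$.

Let $\mathcal L(s,s')=s^\top Bs'/N$. The state $s^2$ maximizes $\sum_is_i((Bs^1)_i+\theta_is_i^0)$. Comparing it with $\xi$ and using (B2), we get

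$$
\mathcal L(s^1,s^2)\ge2V(\xi)-C\epsilon^2\sqrt\ell .
$$

For $t\ge2$, replace $s^{t-1}$ by $s^{t+1}$ one neuron at a time. A change at neuron $i$ raises $\mathcal L(\cdot,s^t)$ by at least $2\theta_i/N$. Every intermediate pair $(s,s')$ therefore satisfies

$$
\mathcal L(s,s')\ge2V(\xi)+2\big\langle\theta_i\,(1\{s\ne\xi\}+1\{s'\ne\xi\})\big\rangle-C\epsilon^2\sqrt\ell .
$$

Since $B\succeq-C\epsilon^2$, we also have $\mathcal L(s,s')\le V(s)+V(s')+C\epsilon^2$. While both distances are at most $\epsilon^{3/4}$, apply Lemma 6 with $\vartheta_i=\theta_i-(x-1)\theta_c$. It gives

$$
(x-1)\theta_c\,\big(d(s)+d(s')\big)\le C\epsilon^2\sqrt\ell .
$$

We conclude as in Appendix B.4. ∎

### 4. Noise and dreaming (Corollary 4)

Here $\epsilon^2=\alpha_D+O(\alpha_D^3)$. Multiplying the couplings by a positive number does not change the dynamics.

*(i)* Write the noisy data as $\tilde\Xi=r\Xi+\Omega$. Given $\Xi$, the entries of $\Omega$ are independent, centered and bounded, with variance $1-r^2$. Also $\Xi=O(\sqrt{P/\alpha_D})$, because $K=O(1)$. Standard net bounds give

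$$
\Omega^\top\Omega/P=(1-r^2)\,\mathrm{Id}+O(\alpha^{-1/2}),\qquad \Xi^\top\Omega/P=O\big((\alpha\alpha_D)^{-1/2}\big).
$$

With $\alpha\ge\alpha_D^{-2}$ and $r$ of order $\alpha_D^{1/4}$, it follows that

$$
\frac{\alpha_D}{\kappa^2r^2}\,\frac{\tilde\Xi^\top\tilde\Xi}P=K+\frac{\pi\alpha_D}{2r^2}\,\mathrm{Id}+O(\epsilon^2)=K+x\theta_c\,\mathrm{Id}+O(\epsilon^2),
$$

where $\theta_c$ is given by (2) with $b=1$. Theorem 1 applies.

*(ii)* Given $F$, the rows of $G$ and of the matrix $Y$ in (A3) are uncorrelated. The proof of (A2) applies to the concatenated rows and gives

$$
G^\top Y/P=O(\alpha^{-1/2}),\qquad Y^\top Y/P=(1-\kappa^2)\,\mathrm{Id}+O(\alpha^{-1/2}).
$$

Complete the square in (A3). Then $K$ is a matrix of rank $D$ plus $k_0\,\mathrm{Id}+O(\epsilon^4)$, where $k_0=(\pi/2-1)\alpha_D$. Its $N-D$ small eigenvalues are therefore $k_0+O(\epsilon^4)$.

The dreaming matrix is proportional to $\tau'K(\mathrm{Id}+\tau'K)^{-1}$, with $\tau'=\tau\kappa^2\alpha/\alpha_D$. Our choice of $\tau$ gives $\tau'k_0=x\sqrt{k_0}$, so $\tau'$ is of order $1/\epsilon$. The function $\tau'y/(1+\tau'y)$ equals $x\sqrt{k_0}+O(\epsilon^2)$ on the small eigenvalues. On the large ones it equals a constant $1+O(\epsilon)$, up to $O(\epsilon^2)$.

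After rescaling, the matrix is $\Pi+x\sqrt{k_0}\,\mathrm{Id}+O(\epsilon^2)$, where $\Pi$ projects on the top $D$ eigenvectors of $K$. This is a spectral rule with $b=0$, for which $\theta_c=\sqrt{k_0}$. Theorem 1 applies again. ∎
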